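\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lema}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\im}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\hd}{\widehat{\bs d}}
\newcommand{\dz}{\bs d_0}
\newcommand{\dist}[1]{\langle #1\rangle}
\newcommand{\fim}{\hfill$\blacksquare$}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dg}{dg}
\DeclareMathOperator{\diag}{diag}

\title{Gaussian Semiparametric Estimation with General Spectral Estimators: Exact Conditions for Asymptotic Normality under Multivariate Long-Range Dependence}
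\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the multivariate Gaussian Semiparametric Estimator (GSE) of the memory parameter when the periodogram is replaced by a nonnegative quadratic spectral estimator, such as a smoothed, tapered or lag-window estimator. We prove consistency and obtain an expansion with an explicit variance factor and an explicit smoothing bias. The expansion gives a necessary and sufficient condition for the usual normal limit. It strengthens the central limit theorem of Pumi and Lopes (2012) and decides their conjecture on the smoothed periodogram with scalar weights. For instance, if the GSE uses $m$ frequencies, the memory parameter is nonzero and $2L+1=o(m)$ ordinates are averaged with equal weights, the conjectured limit holds if and only if $L\log m=o(\sqrt m)$. Neither Gaussianity nor differentiability of the spectral density is required.
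\end{abstract}

\section{Introduction}

Consider a $q$-variate weakly stationary linear process
\begin{equation}\label{model}
\bs X_t=\bs\mu+\sum_{k\in\Z}A_k\bs\eps_{t-k},\qquad \sum_{k\in\Z}\|A_k\|^2<\infty,
\end{equation}
with real $q\times q$ coefficients. Suppose that, near the origin, the spectral density of its $r$-th coordinate behaves like a multiple of $\lambda^{-2d_r}$, with $|d_r|<1/2$. VARFIMA processes are the standard example. The problem is to estimate $\bs d=(d_1,\dots,d_q)'$ from $\bs X_1,\dots,\bs X_n$ without a model for the rest of the spectrum.

The GSE, or local Whittle estimator, does this by fitting a power law to the first $m$ periodogram ordinates. It is due to K\"unsch (1987), and its limit theory to Robinson (1995). Lobato (1999) and Shimotsu (2007) treated vector processes. Robinson (2008) allowed for an unknown phase and cointegration, and Nielsen (2011) for nonstationarity. For tapered data, Velasco (1999) found that the limiting variance increases, and Lobato and Velasco (2000) studied a tapered multivariate two-step estimator.

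Pumi and Lopes (2012) put an arbitrary spectral estimator $f_n$ into Shimotsu's objective function. Their main result, Theorem 4.1, gives Shimotsu's normal limit provided that the GSE is consistent and $f_n$ satisfies an approximation condition. That condition forces each normalized ordinate of $f_n$ to lie within $o_\P(m/n)$ of an unsmoothed one. They could not verify it for the smoothed periodogram, and conjectured asymptotic normality in that case from simulations. Pumi and Lopes (2013) leave the same question open for Lobato's objective function. In related work, Reisen et al.\ (2007) treat log-periodogram regression for a scalar Gaussian series after averaging over a fixed number of epochs, and Wen and Hurvich (2026) bound the integrated bias of the smoothed periodogram under long memory. We know of no limit theorem for the GSE with a growing amount of smoothing.

Our contribution is such a theorem, for a class containing the usual nonnegative spectral estimators. To each member we attach two numbers $\Phi_n\ge1$ and $\tau_n\ge0$, which do not depend on the process. Under the usual restriction on $m$, we show that
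\[
\hd-\dz=\sqrt{\Phi_n/m}\;\bs Z_n+\frac{\tau_n}{m}\big(\bs\beta+o_\P(1)\big),\qquad \bs Z_n\overset{d}{\longrightarrow}N(\bs0,\Sigma^{-1}).
\]
Here $\Sigma^{-1}$ is Shimotsu's covariance matrix, and $\bs\beta$ is an explicit vector that vanishes only when the true parameter $\dz$ does. So, for $\dz\ne\bs0$, Shimotsu's limit holds if and only if $\Phi_n\to1$ and $\tau_n=o(\sqrt m)$. Consistency is proved, and the regularity conditions of Pumi and Lopes on the transfer function are removed. The expansion is stable under perturbations of $f_n$, and in that form it contains their theorem. It also corrects the variance in their corollary on tapering.

Section 2 defines the estimators. Sections 3 and 4 deal with consistency and with the limit distribution. Section 5 works out the smoothed and tapered cases, and Section 6 concludes. All proofs are in Appendix A.

\section{Preliminaries}

We write $B^*$ for the adjoint of $B$, $B^{-*}=(B^{-1})^*$, $\|B\|$ for the operator norm and $\|B\|_p$ for the Schatten norms. Thus $\|B\|_1$ is the trace norm and $\|B\|_2$ the Hilbert--Schmidt norm. Real parts are entrywise, $\odot$ is the Hadamard product, $\dg(B)$ is the vector of diagonal entries of $B$, and $D_{\bs c}=\diag(\bs c)$.

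Put $A(x)=\sum_kA_ke^{\im kx}$, so that \eqref{model} has spectral density $f=AA^*/(2\pi)$ when the innovations are standardized. For $0<|x|\le\pi$ let
\[
\Lambda(x;\bs d)=\diag\big\{|x|^{-d_r}e^{\im(\pi\,\mathrm{sgn}(x)-x)d_r/2}\big\}_{r=1}^q .
\]
Let $\lambda_j=2\pi j/n$, and let $f_n$ be an estimator of $f$ with Hermitian values. The GSE $\hd$ based on $f_n$ is a measurable minimizer of
\begin{equation}\label{S}
S(\bs d)=\log\det\Big\{\frac1m\sum_{j=1}^m\re\big[\Lambda(\lambda_j;\bs d)^{-1}f_n(\lambda_j)\Lambda(\lambda_j;\bs d)^{-*}\big]\Big\}-\frac2m\sum_{r=1}^qd_r\sum_{j=1}^m\log\lambda_j
\end{equation}
over a compact set $\Theta\subset(-1/2,1/2)^q$. Throughout, $\dz=(d^0_1,\dots,d^0_q)'$ is an interior point of $\Theta$. We abbreviate $\Lambda(x)=\Lambda(x;\dz)$ and $\Lambda_j=\Lambda(\lambda_j)$, and set
\[
g(x)=\Lambda(x)^{-1}f(x)\Lambda(x)^{-*},\qquad J_j=\Lambda_j^{-1}f_n(\lambda_j)\Lambda_j^{-*}.
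\]

We call $f_n$ a \emph{quadratic estimator} if
\begin{equation}\label{quad}
f_n(\lambda)=\frac1{2\pi}\sum_{s,t=1}^nQ(s,t)(\bs X_s-\widehat{\bs\mu})(\bs X_t-\widehat{\bs\mu})'e^{\im(s-t)\lambda},
\end{equation}
where $Q=Q_n$ is a nonrandom, real symmetric, nonnegative definite matrix of trace one, and $\widehat{\bs\mu}$ is either $\bs\mu$ or the sample mean $\overline{\bs X}$. This is a classical family; see Percival and Walden (1993) and Astfalck et al.\ (2024). It contains the ordinary, tapered and smoothed periodograms, the multitaper and Welch estimators, and lag-window estimators with a nonnegative spectral window.

Extend $Q$ by zero to $\Z^2$. Its lag window and spectral window are
\[
w(h)=\sum_tQ(t+h,t),\qquad K(x)=\frac1{2\pi}\sum_{|h|<n}w(h)e^{\im hx}.
\]
The function $K$ is an even probability density on $[-\pi,\pi]$. Let $\xi$ be an auxiliary random variable on $[-n/2,n/2]$ with density $p(y)=(2\pi/n)K(2\pi y/n)$. It describes the window in units of Fourier frequencies. Define
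\begin{equation}\label{three}
\ell_n=\max_{1\le h\le n}\frac nh\big(1-w(h)\big),\qquad
\tau_n=\E\Big(|\xi|\log_+\frac m{|\xi|}\Big),\qquad
\Phi_n=n\sum_{t=1}^nQ(t,t)^2 .
\end{equation}
The number $\ell_n$ measures the span of the smoothing. Always $\ell_n\ge1$ and $\Phi_n\ge1$, with equalities for the periodogram.

\section{Consistency of the estimator}

We impose the following conditions on the process and on $m$.
\begin{itemize}
\item[\textbf A1.] As $x\to0$, $g(x)\to G$, a real symmetric positive definite matrix.
\item[\textbf A2.] With $\mathcal F_t=\sigma(\bs\eps_s,s\le t)$, we have $\E(\bs\eps_t|\mathcal F_{t-1})=\bs0$ and $\E(\bs\eps_t\bs\eps_t'|\mathcal F_{t-1})=\mathrm I_q$. The variables $|\bs\eps_t|^2$ are uniformly integrable.
\item[\textbf A3.] $m\to\infty$ and $m/n\to0$.
\end{itemize}
For quadratic estimators we add three more.
\begin{itemize}
\item[\textbf Q1.] $\max_tQ(t,t)=O(1/n)$.
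\item[\textbf Q2.] $\ell_n=o(m)$.
\item[\textbf Q3.] Either $f$ is bounded outside every neighborhood of zero, or $\sup_{\delta\le|x|\le\pi}K(x)=O(\ell_n/n)$ for every $\delta>0$.
\end{itemize}

\begin{rmk}
Condition \textbf Q1 prevents a small part of the sample from dominating, and implies $\Phi_n=O(1)$. Condition \textbf Q2 cannot be weakened to $\ell_n=O(m)$, by Corollary \ref{smooth}(c). The first alternative in \textbf Q3 holds in the model of Pumi and Lopes (2012). The second holds for the estimators of Section 5, for which $f$ need only be integrable away from zero.
\end{rmk}

The property of $f_n$ behind consistency is the following law of large numbers: for some $\zeta\in(0,1/2]$,
\begin{equation}\label{LLN}
\max_{1\le v\le m}\Big(\frac mv\Big)^{\zeta}\Big\|\frac1m\sum_{j=1}^v(J_j-G)\Big\|=o_\P(1).
\end{equation}

\begin{lema}\label{lemLLN}
Under \textbf A1--\textbf A3, every quadratic estimator satisfying \textbf Q1--\textbf Q3 satisfies \eqref{LLN}.
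\end{lema}

\begin{thm}\label{cons}
Assume \textbf A1--\textbf A3. If $f_n$ is nonnegative definite and satisfies \eqref{LLN}, then $\hd\overset{\P}{\longrightarrow}\dz$. In particular, this holds for every quadratic estimator satisfying \textbf Q1--\textbf Q3.
\end{thm}

\section{Asymptotic normality of the estimator}

Let $e_n=\sup_{0<|x|\le2\lambda_m}\|g(x)-G\|$. We use three further conditions.
\begin{itemize}
\item[\textbf B1.] $\sup_t\E|\bs\eps_t|^4<\infty$.
\item[\textbf B2.] $e_n=o(m^{-1/2})$.
\item[\textbf Q4.] $\ell_n=o(\sqrt m+\tau_n)$.
\end{itemize}

\begin{rmk}\label{rmkB}
If $g(x)=G+O(|x|^\alpha)$, then \textbf B2 follows from $m^{1+2\alpha}/n^{2\alpha}\to0$. Condition \textbf Q4 is automatic when $\ell_n=o(\sqrt m)$, and it holds for all the spans $L=o(m)$ in Section 5. Lemma \ref{window} gives $\tau_n=O(\ell_n\log^2m)$. Hence the single requirement $\ell_n\log^2m=o(\sqrt m)$ implies \textbf Q2, \textbf Q4 and $\tau_n=o(\sqrt m)$.
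\end{rmk}

Put $P=G\odot G^{-1}$ and $\bs1=(1,\dots,1)'$, and define
\begin{equation}\label{Sigma}
\begin{gathered}
\Sigma=2\Big[P+\mathrm I_q+\frac{\pi^2}4(P-\mathrm I_q)\Big],\qquad
\bs\beta=2\Sigma^{-1}(\Upsilon\odot P)\bs1,\\
\Upsilon_{rs}=\frac{\pi(d^0_r+d^0_s)}{\sin\pi(d^0_r+d^0_s)}\,\sin(\pi d^0_r)\sin(\pi d^0_s).
\end{gathered}
\end{equation}
The fraction is read as $1$ when $d_r^0+d_s^0=0$. Fiedler's inequality states that $P-\mathrm I_q$ is nonnegative definite (Horn and Johnson, 1985, Section 7.7), so $\Sigma$ is positive definite. For $q=1$, $\Sigma=4$ and $\beta=\frac\pi2d_0\tan(\pi d_0)$.

The next lemma reduces the GSE to a linear functional of $f_n$. Let
\[
z_j=\log j-\frac1m\sum_{k=1}^m\log k+\im\,\frac{\lambda_j-\pi}2,\qquad
U_n=\frac1m\sum_{j=1}^m\re\big[z_j(J_j-G)\big].
\]

\begin{lema}\label{lin}
Assume \textbf A1--\textbf A3. If $f_n$ satisfies \eqref{LLN} and $\hd\overset{\P}{\longrightarrow}\dz$, then
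\[
\hd-\dz=-2\Sigma^{-1}\dg(U_nG^{-1})+o_\P(1)\|U_n\|.
\]
\end{lema}

Our main result is the following.

\begin{thm}\label{main}
Assume \textbf A1--\textbf A3 and \textbf B1, and let $f_n$ be a quadratic estimator satisfying \textbf Q1--\textbf Q4. Then
\begin{equation}\label{exp}
\hd-\dz=\sqrt{\frac{\Phi_n}m}\,\bs Z_n+\frac{\tau_n}m\big(\bs\beta+o_\P(1)\big)+O_\P(e_n),\qquad \bs Z_n\overset d\longrightarrow N(\bs0,\Sigma^{-1}).
\end{equation}
Moreover $\bs1'\bs\beta\ge\frac\pi2\sum_rd_r^0\tan(\pi d_r^0)$, so $\bs\beta\ne\bs0$ whenever $\dz\ne\bs0$. If \textbf B2 also holds, then:
\begin{itemize}
\item[\rm(a)] If $\tau_n=o(\sqrt m)$, then $\sqrt{m/\Phi_n}\,(\hd-\dz)\overset d\longrightarrow N(\bs0,\Sigma^{-1})$.
\item[\rm(b)] If $\tau_n/\sqrt m\to\infty$, then $(m/\tau_n)(\hd-\dz)\overset\P\longrightarrow\bs\beta$.
\item[\rm(c)] For $\dz\ne\bs0$, the convergence
\begin{equation}\label{CLT}
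\sqrt m\,(\hd-\dz)\overset d\longrightarrow N(\bs0,\Sigma^{-1})
\end{equation}
holds if and only if $\tau_n=o(\sqrt m)$ and $\Phi_n\to1$.
\end{itemize}
\end{thm}

The expansion extends to estimators that are not quadratic. Let $I_{\bs\eps}$ be the periodogram of $\bs\eps_1,\dots,\bs\eps_n$.

\begin{thm}\label{stable}
Assume \textbf A1--\textbf A3 and \textbf B1. Let $f_n^\circ$ be either a quadratic estimator satisfying \textbf Q1--\textbf Q4, or the function $AI_{\bs\eps}A^*$, for which we put $\Phi_n=1$ and $\tau_n=0$. Let $f_n$ be any Hermitian estimator with
\begin{equation}\label{close}
\max_{1\le v\le m}\Big\|\sum_{j=1}^v\Lambda_j^{-1}\big[f_n(\lambda_j)-f_n^\circ(\lambda_j)\big]\Lambda_j^{-*}\Big\|=o_\P\Big(\frac{\sqrt m}{\log m}\Big).
\end{equation}
If $f_n$ is nonnegative definite, or if the GSE based on it is consistent, then this GSE satisfies \eqref{exp} with the $\Phi_n$ and $\tau_n$ of $f_n^\circ$.
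\end{thm}

\begin{rmk}
Theorem 4.1 of Pumi and Lopes (2012) is a special case, with the usual understanding that $\dz$ is interior and that their fourth moment condition is uniform in $t$. They require the partial sums of the $(r,s)$ entry of $f_n-AI_{\bs\eps}A^*$ to be $o_\P(m/n^{1+|d_r^0+d_s^0|})$. The normalizing factors of that entry have supremum and total variation $O(n^{|d^0_r+d^0_s|})$. By summation by parts, the left side of \eqref{close} is then $o_\P(m/n)$. (For this $f_n^\circ$, \eqref{close} appears as an intermediate step in their Lemma 4.1.)

We do not need their differentiability condition on $A$, their condition that $\Lambda^{-1}A$ converge at zero, or the logarithmic terms in their condition on $m$. For the scalar periodogram, a limit theorem without the logarithmic loss in $m$ was already given by Andrews and Sun (2004).
\end{rmk}

\section{Smoothed and tapered periodograms}

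In this section \textbf A1--\textbf A3, \textbf B1 and \textbf B2 are in force. The assertions that $\hd$ is consistent need only \textbf A1--\textbf A3.

\subsection{The Smoothed Periodogram}

Let $I_n$ be the periodogram of $\bs X_t-\widehat{\bs\mu}$. Take scalar weights $W_n(k)=W_n(-k)\ge0$, $|k|\le L$, with sum one, and put
\begin{equation}\label{sm}
f_n(\lambda_j)=\sum_{|k|\le L}W_n(k)I_n(\lambda_{j+k}),\qquad
\tau_n^W=\sum_{0<|k|\le L}W_n(k)\,|k|\log\frac m{|k|}.
\end{equation}
Choosing $\widehat{\bs\mu}=\overline{\bs X}$ deletes the term $k=-j$, and choosing $\widehat{\bs\mu}=\bs\mu$ keeps it. These are the two versions considered by Pumi and Lopes (2012).

\begin{cor}\label{smooth}
Let $f_n$ be given by \eqref{sm}.
\begin{itemize}
\item[\rm(a)] If $1\le L=o(m)$, then $\hd$ is consistent, and \eqref{exp} holds with $\Phi_n=1$ and with $\tau_n^W$ in place of $\tau_n$.
\item[\rm(b)] In that case \eqref{CLT} holds if $\tau_n^W=o(\sqrt m)$ and, when $\dz\ne\bs0$, only then. For equal weights this condition is equivalent to $L\log m=o(\sqrt m)$.
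\item[\rm(c)] If $\dz\ne\bs0$, the weights are equal and $L=\lfloor cm\rfloor$, then $\hd$ is inconsistent for every sufficiently small $c>0$.
\end{itemize}
\end{cor}

Equal weights with $L\to\infty$ and $L=o(n)$ satisfy all the conditions that Pumi and Lopes place on the weights. Their conjecture therefore needs a restriction linking $L$ to $m$, and part (b) gives the exact one. A window with heavier tails has a different threshold.

\begin{cor}\label{bart}
Let $f_n$ be the Bartlett lag-window estimator, $Q(s,t)=n^{-1}(1-|s-t|/b)_+$, where $b\le n$ is an integer and $L:=n/b=o(m)$. Then $\hd$ is consistent, and \eqref{exp} holds with $\Phi_n=1$ and with $L\log^2(m/L)/(2\pi^2)$ in place of $\tau_n$. For $\dz\ne\bs0$, \eqref{CLT} holds if and only if $L\log^2m=o(\sqrt m)$.
\end{cor}

Here $L\le\ell_n\le L+1$, so the sufficient condition in Remark \ref{rmkB} cannot be improved in terms of $\ell_n$ alone.

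\subsection{The Tapered Periodogram}

\begin{cor}\label{taper}
Let $h:[0,1]\to\mathbb R$ have bounded variation and $\int h^2>0$, and let $Q(s,t)=h(s/n)h(t/n)/\sum_{k=1}^nh(k/n)^2$. Then $\hd$ is consistent and
\[
\sqrt m\,(\hd-\dz)\overset d\longrightarrow N(\bs0,\Phi\,\Sigma^{-1}),\qquad \Phi=\int_0^1h^4\Big/\Big(\int_0^1h^2\Big)^2 .
\]
\end{cor}

The factor $\Phi$ is the familiar cost of tapering (Dahlhaus, 1983; Velasco, 1999). It exceeds one unless $|h|$ is constant almost everywhere. Corollary 5.2 of Pumi and Lopes (2012) omits it, and so is incorrect as stated, already for $q=1$.

Their simulations show the effect. They use the cosine bell, for which $\sqrt\Phi=\sqrt{35/18}\approx1.39$. In their Table 5.1, with uncorrelated innovations, $\dz=(0.1,0.4)'$ and $m=\lfloor n^{0.85}\rfloor$, tapering multiplies the two standard deviations by $1.39$ and $1.32$.

\section{Conclusions}

To first order, a quadratic spectral estimator affects the GSE through two computable numbers. Unequal weighting of the observations multiplies the variance by $\Phi_n\ge1$. Smoothing across frequencies adds the bias $\tau_n\bs\beta/m$ and does not reduce the variance. Pumi and Lopes asked whether a better behaved spectral estimator gives a better GSE. For $\dz\ne\bs0$ and under our assumptions, it does not at first order, although gains in finite samples remain possible.

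We have used one matrix $Q$ for all entries of $f_n$, as they do in their simulations. Weights that vary between entries can make $f_n$ indefinite. Such weights, and tapers that vary between coordinates, are covered only when Theorem \ref{stable} applies.

\appendix
\section*{Appendix A: Proofs}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{lema}{0}

The overall plan, a Taylor expansion followed by a martingale limit theorem, is that of Robinson (1995) and Shimotsu (2007). Comparing a weighted sum of periodogram ordinates with its white noise analogue is Bartlett's approximation; see Giraitis and Koul (2013). What we add is a form of this comparison that survives smoothing across the pole (Lemma \ref{approx}), and the evaluation of the resulting bias (Lemma \ref{mean}). We give five auxiliary lemmas first, and then prove the results in the order in which they were stated.

Throughout, $n$ is large, $C$ denotes constants independent of $n$, and sums over $j$ run from $1$ to $m$ unless indicated. We write $\ell=\ell_n$, and $\dist y$ for the distance from $y$ to $n\Z$. The auxiliary lemmas assume \textbf A1--\textbf A3 and, where $Q$ is involved, \textbf Q1--\textbf Q3. Fix $\gamma,\sigma,\eta$ with
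\[
\max\{1/4,|d_1^0|,\dots,|d_q^0|\}<\gamma<\sigma<\sigma+\eta<1/2,
\]
and put $\omega_j=(m/j)^\eta$ and $M=\sqrt m+\ell$. Since $z_j=1+\log(j/m)-\im\pi/2+o(1)$ uniformly in $j$, and $m\le M^2$,
\begin{equation}\label{basic}
|z_j|\le C\omega_j,\qquad M=o(m),\qquad m^\eta\ell^{2\sigma}=o(M).
\end{equation}
Fix $\delta_0\in(0,\pi)$ such that $g$ and $g^{-1}$ are bounded on $0<|x|\le\delta_0$.

\begin{lema}\label{window}
For all real $y$ and $t>0$,
\begin{equation}\label{tails}
\sum_{j=1}^np(j-y)=1,\qquad \P(|\xi|\ge t)\le\frac{4\ell}t,\qquad \sum_{\substack{1\le j\le n\\ \dist{j-y}\ge t}}p(j-y)\le\frac{12\ell}t .
\end{equation}
Consequently $\tau_n=O(\ell\log^2m)$, and
\begin{gather}
\sup_{|y|\le1}\sum_j\omega_jj^{2\gamma}p(j-y)=o(M),\label{low}\\
\sum_j\omega_j\int_{|x|>\delta_0}K(\lambda_j-x)\tr\big[\Lambda_j^{-1}f(x)\Lambda_j^{-*}\big]dx=o(M).\label{high}
\end{gather}
\end{lema}

\noindent\textbf{Proof.} The identity follows from $w(0)=1$. For the inequalities we may take $1\le t\le n/2$, and we adapt the truncation inequality for characteristic functions. Let $h_0=\lceil n/t\rceil\le n$ and
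\[
\varphi(y)=1-\frac1{h_0}\sum_{h=1}^{h_0}\cos(2\pi hy/n)\ge0 .
\]
When $\dist y\ge t$, the cosine sum is at most $n/(2t)$ in modulus, so $\varphi(y)\ge1/2$. Also
\[
\E\varphi(\xi)=\frac1{h_0}\sum_{h=1}^{h_0}\big(1-w(h)\big)\le\ell h_0/n\le2\ell/t .
\]
This gives the first inequality. The product $p\varphi$ is a nonnegative trigonometric polynomial of degree less than $2n$. Summing it over the points $j-y$ retains only its coefficients of orders $0$ and $\pm n$, and the last two are bounded in modulus by the first. The sum is thus at most $3\E\varphi(\xi)$, which gives the second inequality.

Next, $\tau_n\le\int_0^m\log(m/t)\P(|\xi|\ge t)\,dt=O(\ell\log^2m)$. For $|y|\le1$ and $a=1,2,4,\dots$, the terms $a\le j<2a$ of \eqref{low} add up to at most
\[
C(m/a)^\eta a^{2\gamma}\min(1,\ell/a)\le C(m/a)^\eta\ell^{2\gamma}.
\]
Summing over $a$ and using \eqref{basic} proves \eqref{low}. Finally, under either alternative of \textbf Q3, $\int_{|x|>\delta_0}K(\lambda_j-x)\tr f(x)\,dx\le C\ell/n$; for the first alternative use \eqref{tails}. So the sum in \eqref{high} is at most $C(\ell/n)\sum_j\omega_j\lambda_j^{-2\gamma}\le C\ell(m/n)^{1-2\gamma}$.\fim

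\medskip
Let $\mathcal H=\ell^2(\Z;\mathbb C^q)$. For a Hermitian operator $B$ of finite rank on $\mathcal H$, with $q\times q$ blocks $B_{ts}$, put $\mathsf q(B)=\bs\eps^*B\bs\eps-\tr B$. This is defined through the spectral decomposition of $B$, and $\E|\mathsf q(B)|\le2\|B\|_1$. For independent variables, part (c) below is well known (de Jong, 1987).

\begin{lema}\label{forms}
{\rm(a)} If $\|B_n\|_1=O(1)$ and $\|B_n\|_2\to0$, then $\mathsf q(B_n)=o_\P(1)$.

{\rm(b)} Under \textbf B1, $\E\,\mathsf q(B)^2\le C\|B\|_2^2$.

{\rm(c)} Under \textbf B1, if $B_n$ is real, $2\|B_n\|_2^2\to v>0$, $\|B_n\|\to0$ and $\sum_t\|(B_n)_{tt}\|_2^2\to0$, then $\mathsf q(B_n)\overset d\longrightarrow N(0,v)$.
\end{lema}

\noindent\textbf{Proof.} Restricting $B$ to a long time interval changes it arbitrarily little in trace norm. We may therefore take $B$ to be a finite matrix, using Fatou's lemma in (b). We may also take it real, because $\mathsf q(B)=\mathsf q(\re B)$ and $\|\re B\|_p\le\|B\|_p$. Then
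\[
\mathsf q(B)=\sum_t\tr\big[B_{tt}(\bs\eps_t\bs\eps_t'-\mathrm I_q)\big]+2\sum_t\bs\eps_t'Y_t,\qquad Y_t=\sum_{s<t}B_{ts}\bs\eps_s .
\]
Both are sums of martingale differences. The second has variance $4\sum_{s<t}\|B_{ts}\|_2^2\le2\|B\|_2^2$. Under \textbf B1 the first has variance at most $C\sum_t\|B_{tt}\|_2^2$, which proves (b). Without \textbf B1, truncate $\bs\eps_t\bs\eps_t'$ at $|\bs\eps_t|\le c$ and center conditionally. This bounds the $L^1$ norm of the first sum by
\[
Cc^2\|B\|_2+2\|B\|_1\sup_t\E\big(|\bs\eps_t|^2;|\bs\eps_t|>c\big),
\]
and (a) follows.

In (c) the first sum is negligible. Let $B_-$ be the strictly lower block triangular part of $B$, and put $B_1=B_-+B_-'$ and $B_2=-\im(B_--B_-')$. We use M.~Riesz's argument for conjugate functions. Since $\tr(B_1+\im B_2)^4=16\tr B_-^4=0$, taking real parts gives
\[
\|B_1\|_4^4+\|B_2\|_4^4=4\tr(B_1^2B_2^2)+2\tr\big[(B_1B_2)^2\big]\le6\|B_1\|_4^2\|B_2\|_4^2 .
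\]
Hence $\|B_-\|_4^4\le C\|B_1\|_4^4\le C\|B\|^2\|B\|_2^2\to0$. The conditional variances in the second sum add up to $4\bs\eps'B_-'B_-\bs\eps$. The mean of this quantity tends to $v$, and by (b) its variance is at most $C\|B_-\|_4^4\to0$.

Let $s_t^2=\E|Y_t|^2$. Then $\sum_ts_t^2\le C$ and $\max_ts_t^2\le q\|B\|^2\to0$. The Burkholder and Minkowski inequalities give $\E|Y_t|^4\le Cs_t^4$. Splitting according to whether $|Y_t|>cs_t$, we get
\[
\sum_t\E\big[(\bs\eps_t'Y_t)^2;|\bs\eps_t'Y_t|>\delta\big]\le Cc^{-2}\sum_ts_t^2+C\delta^{-2}c^4\sum_ts_t^4 .
\]
Letting $n\to\infty$ and then $c\to\infty$ verifies Lindeberg's condition. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives (c).\fim

\medskip
We now write the $J_j$ as quadratic forms. Factor $Q(s,t)=\sum_{k=1}^nu_k(s)u_k(t)$ with real $u_k$, and put $H_k(x)=(2\pi)^{-1/2}\sum_tu_k(t)e^{\im tx}$. Then $K=\sum_k|H_k|^2$. For $v\in\mathcal H$ let $\hat v(x)=(2\pi)^{-1/2}\sum_tv_te^{\im tx}$. Square integrable matrix functions $F_1,\dots,F_m$ define an operator $\mathcal T[F_j]:\mathcal H\to(\mathbb C^q)^{mn}$ by
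\[
(\mathcal T[F_j]v)_{jk}=\int_{-\pi}^\pi H_k(\lambda_j-x)F_j(x)\hat v(x)\,dx .
\]
It satisfies
\begin{equation}\label{norms}
\|\mathcal T[F_j]\|_2^2=\sum_j\int K(\lambda_j-x)\|F_j(x)\|_2^2\,dx,\qquad \|\mathcal T[F]\|\le C\sup_x\|F(x)\|,
\end{equation}
where in the second relation $F$ does not depend on $j$. The first is Parseval's identity. For the second it suffices to take $F=\mathrm I_q$. In that case $(\mathcal T[F]v)_{jk}=\sum_tu_k(t)e^{\im t\lambda_j}v_t$. Summing the squared norms over $k$ and $1\le j\le n$ gives $n\sum_tQ(t,t)|v_t|^2$, and \textbf Q1 applies.

Let $T_1=\mathcal T[\Lambda_j^{-1}A/\sqrt{2\pi}]$. Let $T_2$ be the operator of rank at most $q$ with $(T_2\bs\eps)_{jk}=H_k(\lambda_j)\Lambda_j^{-1}(\overline{\bs X}-\bs\mu)$. Put $T=T_1$ if $\widehat{\bs\mu}=\bs\mu$, and $T=T_1-T_2$ otherwise. Then $J_j=\sum_k(T\bs\eps)_{jk}(T\bs\eps)_{jk}^*$. Given Hermitian matrices $N_j$, let $N$ multiply coordinate $(j,k)$ by $N_j$. We have
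\[
\sum_j\tr(N_jJ_j)=\bs\eps^*T^*NT\bs\eps .
\]

Define $V=g^{-1/2}\Lambda^{-1}A/\sqrt{2\pi}$ on $0<|x|\le\delta_0$, and $V=\mathrm I_q$ elsewhere. Each $V(x)$ is unitary and $V(-x)=\overline{V(x)}$. So multiplying $\hat v$ by $V$ is a real unitary operator $\mathcal V$ on $\mathcal H$. We shall compare $T$ and $\E J_j$ with
\[
T_0=\mathcal T[G^{1/2}V]=\mathcal T[G^{1/2}]\mathcal V,\qquad
\bar J_j=\int K(\lambda_j-x)\Lambda_j^{-1}f(x)\Lambda_j^{-*}dx .
\]

\begin{lema}\label{approx}
If $\|N_j\|\le C\omega_j$, then
\[
\|T_0^*NT_0\|_2=O(\sqrt m),\qquad \|T^*NT-T_0^*NT_0\|_2=o(M),\qquad \sum_j\tr\big[N_j(\E J_j-\bar J_j)\big]=o(M).
\]
\end{lema}

\noindent\textbf{Proof.} Let $\Omega$ multiply coordinate $(j,k)$ by $\omega_j^{1/2}$. By \eqref{norms},
\[
\|\Omega T_0\|_4^2\le\|T_0\|\,\|\Omega^2T_0\|_2=O(\sqrt m).
\]
H\"older's inequality gives $\|T_a^*NT_b\|_2\le C\|\Omega T_a\|_4\|\Omega T_b\|_4$ for any operators $T_a,T_b$. This proves the first claim and reduces the second to
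\begin{equation}\label{S4}
\|\Omega(T-T_0)\|_4^2=o(M).
\end{equation}

\emph{The sample mean and the high frequencies.} We have
\[
\mathrm{Var}(\overline X_r)\le C\int\min\{1,(nx)^{-2}\}f_{rr}(x)\,dx\le Cn^{2d_r^0-1}.
\]
Thus $\|\Omega T_2\|_2^2\le C\sum_j\omega_jj^{2\gamma}p(j)=o(M)$, by \eqref{low}. The part of $\Omega T_1$ coming from $|x|>\delta_0$ also has squared Hilbert--Schmidt norm $o(M)$, by \eqref{high}. Since $\|\cdot\|_4\le\|\cdot\|_2$, it remains to treat
\[
R=\mathcal T[E_jV],\qquad E_j(x)=\Lambda_j^{-1}\Lambda(x)g(x)^{1/2}1_{\{|x|\le\delta_0\}}-G^{1/2}.
\]

\emph{Dyadic blocks.} Write $y=nx/(2\pi)$. Let $a\le m$ run through $1,2,4,\dots$ and $b$ through all integer powers of $2$. Let $R_{ab}$ be the part of $R$ with $a\le j<2a$ and $b\le|y|<2b$. Put $\rho=\max(a/b,b/a)$ and
\[
\pi_{ab}=\sum_{a\le j<2a,\ j\le m}\ \int_{b\le|y|<2b,\ |y|\le n/2}p(j-y)\,dy\le a .
\]
In the product $\Lambda_j^{-1}\Lambda(x)=(\Lambda_j^{-1}\Lambda_a)(\Lambda_a^{-1}\Lambda(x))$, the first factor is bounded and free of $x$. The second is free of $j$ and has norm at most $C\rho^\gamma$. By \eqref{norms}, $\|R_{ab}\|\le C\rho^\gamma$ and $\|R_{ab}\|_2\le C\rho^\gamma\pi_{ab}^{1/2}$. Using also $\|\cdot\|_4^2\le\|\cdot\|\,\|\cdot\|_2$, we get
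\begin{equation}\label{block}
\|R_{ab}\|_4\le C\rho^\gamma\min\big(\pi_{ab}^{1/2},\pi_{ab}^{1/4}\big)\le C\rho^\gamma\pi_{ab}^\sigma .
\end{equation}

\emph{Blocks with $\rho\ge4$.} Here $\dist{j-y}\ge\max(a,b)/2$. The first inequality of \eqref{tails} when $b>a$, and the second when $a>b$, give $\pi_{ab}\le C\ell/\rho$. By \eqref{block} and \eqref{basic}, these blocks contribute to $\|\Omega R\|_4$ at most
\[
C\sum_a(m/a)^{\eta/2}\sum_{\rho=4,8,\dots}\ell^\sigma\rho^{\gamma-\sigma}\le Cm^{\eta/2}\ell^\sigma=o(M^{1/2}).
\]

\emph{Blocks with $\rho\le2$.} There are three for each $a$, and $\|R_{ab}\|_4\le C\|R_{ab}\|_2^{1/2}\le Ca^{1/4}$. Fix $\kappa\in(0,1)$. The blocks with $a\le\kappa m$ contribute at most $Cm^{1/4}\kappa^{1/4-\eta/2}$. The others are bounded in number. On them $E_j$ is bounded, and it tends to zero uniformly on $|y-j|\le\sqrt{\ell m}$, by \textbf A1 and \textbf Q2. For each $j$, the remaining $y$ have mass at most $4\sqrt{\ell/m}\to0$ under $p(j-y)\,dy$. So $\|R_{ab}\|_2^2=o(m)$ for these blocks. Letting $\kappa\to0$, the total contribution is $o(m^{1/4})$. This proves \eqref{S4}.

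The sum in the last claim is the trace of $T^*NT-T_1^*NT_1$. This operator has rank at most $2q$. Its Hilbert--Schmidt norm is $o(M)$, by the second claim applied to $T$ and to $T_1$. Its trace is therefore $o(M)$.\fim

\begin{lema}\label{mean}
{\rm(a)} $\sum_j\omega_j\|\bar J_j\|=O(m)$ and $\sum_j\|\bar J_j-G\|=o(m)$.

{\rm(b)} Under \textbf Q4,
\[
\sum_j\re\big[z_j(\bar J_j-G)\big]=-\tau_n\,\Upsilon\odot G+o(\sqrt m+\tau_n)+O(me_n).
\]
\end{lema}

\noindent\textbf{Proof.} Expectations in this proof refer to $\xi$. Let $F_j(y)=\Lambda_j^{-1}f(2\pi y/n)\Lambda_j^{-*}$ if $1\le\dist y\le n\delta_0/(2\pi)$, and $F_j(y)=0$ otherwise. On $|y|<1$ the omitted matrix has norm at most $C(j/|y|)^{2\gamma}$, which is integrable in $y$. Hence \eqref{low} and \eqref{high} give
\begin{equation}\label{trunc}
\sum_j\omega_j\big\|\bar J_j-\E F_j(j+\xi)\big\|=o(M).
\end{equation}
We have $\|F_j(j+\xi)\|+\|G\|\le C\varrho_j(\xi)$, where
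\[
\varrho_j(\xi)=1+1_{\{\dist{j+\xi}\ge1\}}\big[(j/\dist{j+\xi})^{2\gamma}+(\dist{j+\xi}/j)^{2\gamma}\big].
\]
Now $\omega_jj^{2\gamma}\le m^{2\gamma}$, and each interval $[k,k+1)$ contains at most two of the $m$ numbers $\dist{j+\xi}$. Also $\dist{j+\xi}/j\le1+|\xi|/j$ and $\eta+2\gamma<1$. These facts give the first bound below, and integrating it with \eqref{tails} gives the second:
\begin{equation}\label{major}
\sum_j\omega_j\varrho_j(\xi)\le Cm\big(1+|\xi/m|^{2\gamma}\big),\qquad
\E\Big[\sum_j\omega_j\varrho_j(\xi);|\xi|>\delta m\Big]\le\frac{C\ell}\delta\quad(0<\delta\le1).
\end{equation}

(a) The first claim follows from \eqref{trunc} and \eqref{major} with $\delta=1$. It shows that the terms $j\le\kappa m$ contribute at most $C\kappa^\eta m$ to the second sum. Take $\delta=\sqrt{\ell/m}$. For $j>\kappa m$ and $|\xi|\le\delta m$, we have $F_j(j+\xi)\to G$ uniformly. The event $|\xi|>\delta m$ contributes $O(\sqrt{\ell m})=o(m)$. Now let $\kappa\to0$.

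(b) Take $\delta=\{\ell/(\sqrt m+\tau_n)\}^{1/2}$. By \textbf Q4, $\delta\to0$ and $\ell/\delta=o(\sqrt m+\tau_n)$; also $M=O(\sqrt m+\tau_n)$. By \eqref{trunc}, \eqref{major} and \eqref{tails}, we may replace $\bar J_j$ by $\E F_j(j+\xi)$ and discard the event $|\xi|>\delta m$, both in the sum and in $\tau_n$.

Fix $r,s$, and put $D=d_r^0+d_s^0$ and $\Delta=d_r^0-d_s^0$. Let $\phi(u)=u^{-D}$ for $u>0$ and $\phi(u)=|u|^{-D}e^{-\im\pi\Delta}$ for $u<0$. For $|\xi|\le\delta m$,
\[
F_j^{rs}(j+\xi)=g_{rs}\big(2\pi(j+\xi)/n\big)\,e^{-\im\pi\Delta\xi/n}\,\phi(1+\xi/j)\,1_{\{|j+\xi|\ge1\}} .
\]
By \eqref{major}, replacing the product of the first two factors by $G_{rs}$ changes $\sum_jz_jF_j^{rs}(j+\xi)$ by $O(me_n+|\xi|)$. This error is admissible, since $\E(|\xi|;|\xi|\le\delta m)\le\tau_n/\log(1/\delta)$. As $\xi$ is symmetric, we are left with the real part of $G_{rs}\E[\Psi(|\xi|);|\xi|\le\delta m]$, where
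\[
\Psi(y)=\sum_{j=1}^mz_j\chi_j(y),\qquad
\chi_j(y)=\tfrac12\phi(1+y/j)+\tfrac12\phi(1-y/j)1_{\{|j-y|\ge1\}}-1 .
\]

Let $\chi(t)=\frac12\phi(1+1/t)+\frac12\phi(1-1/t)-1$, which is continuous on $(0,1)\cup(1,\infty)$. On $(0,2)$ we have $|\chi(t)|\le C(t^{-2\gamma}+|t-1|^{-2\gamma})$. On $[2,\infty)$, Taylor's formula gives $|\chi(t)|\le Ct^{-2}$. At most two indices satisfy $|j-y|<1$, and for them $|\chi_j(y)|\le C$. For all others $\chi_j(y)=\chi(j/y)$, and $j/y$ is at least one mesh width $1/y$ away from $0$ and $1$. Near $0$, $1$ and $\infty$ we can therefore compare sums with integrals of these majorants. This yields
\[
\lim_{y\to\infty}\frac1y\sum_{j\ge1}\chi_j(y)=c_{rs}:=\int_0^\infty\chi(t)\,dt,\qquad
\sum_{j\ge1}\Big(1+\Big|\log\frac jy\Big|\Big)|\chi_j(y)|\le Cy\quad(y\ge1).
\]
It also yields $\sum_{j\ge1}|\chi_j(y)|\le C$ for $y\le1$, and $\sum_{j>m}|\chi_j(y)|\le C\delta y$ for $y\le\delta m$. Since $z_j=-\log(m/y)+\log(j/y)+O(1)$, we obtain
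\[
\Psi(y)=-\big(c_{rs}+o(1)\big)\,y\log(m/y)\qquad\text{uniformly for }m^{1/4}\le y\le\delta m .
\]
For $y<m^{1/4}$, both $\Psi(y)$ and $y\log(m/y)$ are $O(m^{1/4}\log m)=o(\sqrt m)$. So (b) follows once we show that $\re c_{rs}=\Upsilon_{rs}$.

Integrate $2\chi$ over $(0,t_0)$, shift $t$ by one in the term $\phi(1-1/t)$ on $t>1$, and let $t_0\to\infty$. The result is
\[
2c_{rs}=e^{-\im\pi\Delta}\int_0^1\Big(\frac t{1-t}\Big)^Ddt+\int_0^\infty\Big[\Big(1+\frac1t\Big)^D+\Big(1+\frac1t\Big)^{-D}-2\Big]dt-1 .
\]
The first integral is $\Gamma(1+D)\Gamma(1-D)=\pi D/\sin\pi D$. Substituting $t=1/(e^u-1)$ and integrating by parts turns the second into
\[
\int_0^\infty\frac{2D\sinh(Du)}{e^u-1}\,du=\sum_{k\ge1}\frac{2D^2}{k^2-D^2}=1-\pi D\cot\pi D .
\]
Hence $\re c_{rs}=\frac{\pi D}{2\sin\pi D}(\cos\pi\Delta-\cos\pi D)=\Upsilon_{rs}$.\fim

\begin{lema}\label{score}
Assume \textbf B1. For $\bs0\ne\bs c\in\mathbb R^q$, let $N_j=z_jG^{-1}D_{\bs c}+\bar z_jD_{\bs c}G^{-1}$. Then
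\[
(m\Phi_n)^{-1/2}\,\mathsf q(T_0^*NT_0)\overset d\longrightarrow N(0,\bs c'\Sigma\bs c).
\]
\end{lema}

\noindent\textbf{Proof.} Let $B=\re(T_0^*NT_0)$. We apply Lemma \ref{forms}(c) to $B/\sqrt{m\Phi_n}$. By \eqref{norms}, $\|B\|\le C\log m=o(\sqrt m)$.

\emph{The diagonal.} Let $\Pi$ be the orthogonal projection of $\mathcal H$ on the frequencies $|x|\le2\lambda_m$. Every coordinate vector $e$ has $|\Pi e|^2=4m/n$. By the Cauchy--Schwarz inequality, the squared entries of the diagonal blocks of $\Pi T_0^*NT_0$ sum to at most $C(m/n)\|T_0^*NT_0\|_2^2=o(m)$. By \eqref{norms} and \eqref{tails},
\[
\|(\mathrm I-\Pi)T_0^*NT_0\|_2^2\le C\|NT_0(\mathrm I-\Pi)\|_2^2\le C\sum_j\omega_j^2\,\P(|\xi|\ge m)\le C\ell .
\]
Thus $\sum_t\|B_{tt}\|_2^2=o(m)$.

\emph{The variance.} Put $\widetilde N_j=G^{1/2}N_jG^{1/2}$ and $\Xi_h=\sum_j\re(e^{\im h\lambda_j}\widetilde N_j)$. The $(t,s)$ block of $\mathcal VB\mathcal V^*$ is $Q(s,t)\Xi_{s-t}$. Therefore
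\begin{equation}\label{var}
2\|B\|_2^2=\frac2n\sum_{|h|<n}\Phi_n(h)\|\Xi_h\|_2^2,\qquad \Phi_n(h):=n\sum_tQ(t+h,t)^2 .
\end{equation}
We have $\|\widetilde N_j\|_2^2=\tr[(N_jG)^2]=2\re(z_j^2)|\bs c|^2+2|z_j|^2\bs c'P\bs c$. The averages over $j$ of $\re(z_j^2)$ and $|z_j|^2$ tend to $1-\pi^2/4$ and $1+\pi^2/4$. Since $\Xi_h$ has period $n$ and $m<n/2$, Parseval's identity gives
\begin{equation}\label{pars}
\frac2n\sum_{h\bmod n}\|\Xi_h\|_2^2=\sum_j\|\widetilde N_j\|_2^2=m\big(\bs c'\Sigma\bs c+o(1)\big).
\end{equation}

Suppose $\dist h\ge n/m$. Bound the terms $j\le n/\dist h$ of $\Xi_h$ directly, and sum the others by parts using $|z_{j+1}-z_j|\le C/j$. This gives $\|\Xi_h\|_2\le C(n/\dist h)\log(em\dist h/n)$. Also $\Phi_n(h)\le C(n-|h|)/n$, by \textbf Q1. Fix $\rho>1$. The lags with $\dist h>\rho n/m$ then contribute at most $Cm\rho^{-1}\log^2(e\rho)$ to \eqref{var} and to \eqref{pars}. The lags with $n-|h|\le\rho n/m$ contribute $O(\rho)$ to \eqref{var}.

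For $|h|\le\rho n/m$, write $u(t)=(u_k(t))_k$. By \textbf Q1 and the Cauchy--Schwarz inequality,
\[
|\Phi_n(h)-\Phi_n|\le C\sum_t|u(t)|\,|u(t+h)-u(t)|\le C\big(1-w(h)\big)^{1/2}\le C(\rho\ell/m)^{1/2}.
\]
Letting $n\to\infty$ and then $\rho\to\infty$ shows that $2\|B\|_2^2/(m\Phi_n)\to\bs c'\Sigma\bs c$.\fim

\subsubsection*{Proof of Lemma \ref{lemLLN}:}
Fix $t\in[0,1]$ and $\bs c\in\mathbb C^q$, and take $N_j=1_{\{j\le tm\}}\bs c\bs c^*$. By Lemmas \ref{approx} and \ref{mean}(a), the nonnegative operator $T^*NT/m$ has Hilbert--Schmidt norm $o(1)$, and its trace tends to $t\,\bs c^*G\bs c$. Lemma \ref{forms}(a) gives $m^{-1}\sum_{j\le tm}\bs c^*J_j\bs c\to t\,\bs c^*G\bs c$ in probability. Monotonicity in $t$ makes the convergence uniform. By polarization,
\[
\max_v\Big\|\frac1m\sum_{j\le v}(J_j-G)\Big\|=o_\P(1).
\]
The same two lemmas with $N_j=\omega_j\mathrm I_q$ give $\E\sum_j\omega_j\tr J_j=O(m)$. Hence $\|m^{-1}\sum_{j\le v}(J_j-G)\|\le(v/m)^\eta O_\P(1)$, uniformly in $v$. The geometric mean of the two bounds is \eqref{LLN} with $\zeta=\eta/2$.\fim

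\subsubsection*{Proof of Theorem \ref{cons}:}
Let $\bs\theta=\bs d-\dz$, $z(t)=1+\log t-\im\pi/2$ and $\mathcal G_{\bs\theta}(t)=\re[e^{z(t)D_{\bs\theta}}Ge^{\bar z(t)D_{\bs\theta}}]$. For $0\le\kappa<1/2$ put
\[
\Gamma_\kappa(\bs\theta)=\frac1m\sum_{\kappa m<j\le m}\re\big[e^{z_jD_{\bs\theta}}J_je^{\bar z_jD_{\bs\theta}}\big],\qquad
\Gamma_\kappa^\infty(\bs\theta)=\int_\kappa^1\mathcal G_{\bs\theta}(t)\,dt ,
\]
the integral with $\kappa=0$ being used only for small $\bs\theta$. With $l=m^{-1}\sum_j\log\lambda_j$ we have $\Lambda(\lambda_j;\bs d)^{-1}=e^{lD_{\bs\theta}}e^{z_jD_{\bs\theta}}\Lambda_j^{-1}$. So \eqref{S} becomes
\begin{equation}\label{SG}
S(\bs d)=\log\det\Gamma_0(\bs\theta)-2l\,\bs1'\dz .
\end{equation}
Summation by parts and \eqref{LLN} give, simultaneously for all scalars $b_j$,
\begin{equation}\label{abel}
\Big\|\frac1m\sum_jb_j(J_j-G)\Big\|\le o_\P(1)\Big[|b_m|+\sum_{j<m}(j/m)^\zeta|b_{j+1}-b_j|\Big].
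\end{equation}
Applying this entrywise, we find that $\Gamma_0(\bs0)\to G$ and, for each $\kappa>0$, that $\Gamma_\kappa\to\Gamma_\kappa^\infty$ uniformly on compact sets, in probability.

Fix $\bs\theta\ne\bs0$. The function $\log\det$ is strictly concave on Hermitian positive definite matrices. In particular $\log\det\re B\ge\log\det B$ for every such $B$, and so
\[
\int_0^1\log\det\mathcal G_{\bs\theta}(t)\,dt\ge\log\det G+2\,\bs1'\bs\theta\int_0^1(1+\log t)\,dt=\log\det G .
\]
Since $\mathcal G_{\bs\theta}$ is not constant on $[1/2,1]$, replacing it there by its average increases the integral of $\log\det\mathcal G_{\bs\theta}$ by some $\epsilon>0$. After this replacement, Jensen's inequality on $[\kappa,1]$ gives
\[
(1-\kappa)\log\det\frac{\Gamma_\kappa^\infty(\bs\theta)}{1-\kappa}\ge\int_\kappa^1\log\det\mathcal G_{\bs\theta}(t)\,dt+\epsilon .
\]
Hence $\det\Gamma_\kappa^\infty(\bs\theta)>\det G$ for all small $\kappa>0$.

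The set of $\bs\theta$ satisfying this last inequality is open, and it grows as $\kappa$ decreases. Given $\delta>0$, one $\kappa$ therefore works on the whole compact set $\{\bs\theta\in\Theta-\dz:|\bs\theta|\ge\delta\}$. As the $J_j$ are nonnegative definite, $\det\Gamma_0\ge\det\Gamma_\kappa$. By \eqref{SG}, the infimum of $S$ over this set exceeds $S(\dz)$ with probability tending to one.\fim

\subsubsection*{Proof of Lemma \ref{lin}:}
The entries of $\Gamma_0$ and of its first two derivatives involve the weights $b_j=z_j^k\bar z_j^{k'}e^{z_j\theta_r+\bar z_j\theta_s}$ with $k+k'\le2$. For $\max_r|\theta_r|\le\zeta/4$, these satisfy $|b_m|\le C$ and $|b_{j+1}-b_j|\le Cj^{-1}(m/j)^{\zeta/2}\log^2(em/j)$. By \eqref{abel} and convergence of Riemann sums, $\Gamma_0$ and these derivatives converge in probability to those of $\Gamma_0^\infty$, uniformly on this cube.

Let $\mathrm I_{(r)}$ be the matrix whose only nonzero entry is a $1$ at $(r,r)$. At $\bs\theta=\bs0$ we have $\Gamma_0^\infty=G$, $\partial_r\Gamma_0^\infty=0$ and
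\[
\partial_r\partial_s\Gamma_0^\infty=\Big(1-\frac{\pi^2}4\Big)\big(\mathrm I_{(r)}\mathrm I_{(s)}G+G\,\mathrm I_{(r)}\mathrm I_{(s)}\big)+\Big(1+\frac{\pi^2}4\Big)\big(\mathrm I_{(r)}G\,\mathrm I_{(s)}+\mathrm I_{(s)}G\,\mathrm I_{(r)}\big).
\]
So the Hessian of $\log\det\Gamma_0^\infty$ at $\bs0$ has entries $\tr(G^{-1}\partial_r\partial_s\Gamma_0^\infty)=\Sigma_{rs}$. Integrate the Hessian of $S$ along the segment from $\dz$ to $\hd$. By consistency, with probability tending to one,
\[
\bs0=\nabla S(\hd)=\nabla S(\dz)+\big(\Sigma+o_\P(1)\big)(\hd-\dz).
\]
Finally, $\sum_j\re(z_jG)=0$ and the $J_j$ are Hermitian. Differentiating \eqref{SG} therefore gives $\nabla S(\dz)=2\dg\big(U_n\Gamma_0(\bs0)^{-1}\big)$, and the lemma follows.\fim

\subsubsection*{Proof of Theorem \ref{main}:}
Lemma \ref{lin} applies, by Lemma \ref{lemLLN} and Theorem \ref{cons}. For a real $q\times q$ matrix $F$, take $N_j=z_jF+\bar z_jF'$. Then $2m\tr(FU_n)=\sum_j\tr(N_jJ_j)$. Recall that $M=O(\sqrt m+\tau_n)$, by \textbf Q4. Lemmas \ref{forms}(b), \ref{approx} and \ref{mean}(b) give
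\[
2m\tr(FU_n)=\mathsf q(T_0^*NT_0)-2\tau_n\tr\big[F(\Upsilon\odot G)\big]+o_\P(\sqrt m+\tau_n)+O(me_n),
\]
where the first term is $O_\P(\sqrt m)$. As $F$ is arbitrary, $m\|U_n\|=O_\P(\sqrt m+\tau_n+me_n)$.

Now take $F=G^{-1}D_{\bs c}$. Then $\tr(FU_n)=\bs c'\dg(U_nG^{-1})$ and $2\tr[F(\Upsilon\odot G)]=\bs c'\Sigma\bs\beta$. The term $\mathsf q(T_0^*NT_0)$ is linear in $\bs c$, so it equals $-\sqrt{m\Phi_n}\,\bs c'\Sigma\bs Z_n$ for a random vector $\bs Z_n$. By Lemma \ref{score} and the Cram\'er--Wold device, $\bs Z_n\overset d\longrightarrow N(\bs0,\Sigma^{-1})$. Substituting in Lemma \ref{lin}, and absorbing an $o_\P(1)$ term into $\bs Z_n$, proves \eqref{exp}.

The matrix $\Upsilon$ is the Gram matrix in $L^2(0,1)$ of the functions $\sin(\pi d_r^0)\{t/(1-t)\}^{d_r^0}$, so it is nonnegative definite. Since $P\bs1=\bs1$, we have $\Sigma\bs1=4\cdot\bs1$. By Fiedler's inequality,
\[
\bs1'\bs\beta=\tfrac12\tr(\Upsilon P)\ge\tfrac12\tr\Upsilon=\frac\pi2\sum_rd_r^0\tan(\pi d_r^0).
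\]

Under \textbf B2, parts (a) and (b) and the sufficiency in (c) follow from \eqref{exp}. For the necessity, take any subsequence along which $\Phi_n\to\Phi$ and $\tau_n/\sqrt m\to t\in[0,\infty]$. If $t=\infty$, then $\sqrt m\,|\hd-\dz|\to\infty$ in probability. Otherwise the limit law is $N(t\bs\beta,\Phi\Sigma^{-1})$. As $\bs\beta\ne\bs0$, \eqref{CLT} forces $t=0$ and $\Phi=1$.\fim

\subsubsection*{Proof of Theorem \ref{stable}:}
Let $J_j^\circ$ and $U_n^\circ$ be computed from $f_n^\circ$. Condition \eqref{close} transfers \eqref{LLN} from $J_j^\circ$ to $J_j$, because $\zeta\le1/2$. By summation by parts, it also gives $U_n-U_n^\circ=o_\P(m^{-1/2})$. If $f_n^\circ$ is quadratic, the result follows from Theorem \ref{cons}, Lemma \ref{lin} and the preceding proof.

Now let $f_n^\circ=AI_{\bs\eps}A^*$, and put $a_j=\Lambda_j^{-1}A(\lambda_j)/\sqrt{2\pi}$. Then $\E J_j^\circ=a_ja_j^*=g(\lambda_j)$, so $\E U_n^\circ=O(e_n)$. Define $\Xi_h$ as in Lemma \ref{score}, but with $\widetilde N_j=a_j^*N_ja_j$. Then $\sum_j\tr(N_jJ_j^\circ)=\bs\eps'B\bs\eps$ for the block circulant matrix $B_{ts}=\Xi_{s-t}/n$, $1\le s,t\le n$. When $\|N_j\|\le C\omega_j$,
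\[
2\|B\|_2^2=\sum_j\tr\big[(N_jg(\lambda_j))^2\big]=\sum_j\tr\big[(N_jG)^2\big]+o(m).
\]
Moreover $\|B\|\le C\max_j\|N_j\|$ and $\sum_t\|B_{tt}\|_2^2=O(m^2/n)=o(m)$. Lemma \ref{forms}(b) gives $U_n^\circ-\E U_n^\circ=O_\P(m^{-1/2})$. With the argument of Lemma \ref{lemLLN}, it also gives \eqref{LLN} for $J_j^\circ$. Lemma \ref{forms}(c), with the $N_j$ of Lemma \ref{score}, gives
\[
2\sqrt m\,\dg\big((U_n^\circ-\E U_n^\circ)G^{-1}\big)\overset d\longrightarrow N(\bs0,\Sigma).
\]
Theorem \ref{cons} and Lemma \ref{lin} finish the proof.\fim

\subsubsection*{Proof of Corollary \ref{smooth}:}
Let $\psi(y)=\dist y\log_+(m/\dist y)$, so that $\tau_n=\E\psi(\xi)$. Let $\xi_0$ be the variable $\xi$ of the periodogram, whose window is Fej\'er's kernel and whose span is $1$. We have $|\psi(y+y')-\psi(y)|\le\int_0^{\min(|y'|,m)}\log(em/t)\,dt$. So \eqref{tails} gives
\begin{equation}\label{fejer}
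\sup_y\E|\psi(y+\xi_0)-\psi(y)|=O(\log^2m).
\end{equation}

The estimator \eqref{sm} has $Q(s,t)=n^{-1}\sum_kW_n(k)\cos((s-t)\lambda_k)$. Thus \textbf Q1 holds and $\Phi_n=1$. Its window is a mixture of Fej\'er kernels shifted by $\lambda_k=o(1)$. This gives \textbf Q3 and, by \eqref{fejer}, $\tau_n=\tau_n^W+O(\log^2m)$. From $w(h)=(1-h/n)\sum_kW_n(k)\cos(h\lambda_k)$, $0\le h\le n$, we get
\[
\ell\le1+2\pi\sum_k|k|W_n(k)\le1+2\pi\min\Big\{L,\frac{\tau_n^W}{\log(m/L)}\Big\}.
\]
Hence \textbf Q2 and \textbf Q4 hold, and Theorems \ref{cons} and \ref{main} apply. For equal weights $\tau_n^W\asymp L\log(m/L)$, which is $o(\sqrt m)$ exactly when $L\log m$ is. This proves (a) and (b).

If (c) fails, there are $c_i\downarrow0$ such that the estimator with $L=\lfloor c_im\rfloor$ is consistent for each $i$. Choose increasing $n_i$ such that, for $n\ge n_i$, this estimator has $\P(|\hd-\dz|>c_i)<1/i$, and $c_i\sqrt m\ge1$. Use $L=\lfloor c_im\rfloor$ for $n_i\le n<n_{i+1}$. Then $L=o(m)$ and $\tau_n/m\asymp c_i\log(1/c_i)$, so $\tau_n/\sqrt m\to\infty$. Theorem \ref{main}(b) gives $|\hd-\dz|/c_i\to\infty$ in probability, a contradiction.\fim

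\subsubsection*{Proof of Corollary \ref{bart}:}
Here $Q(t,t)=1/n$ and $w(h)=(1-h/n)(1-h/b)_+$ for $0\le h\le n$. So $\Phi_n=1$, $L\le\ell\le L+1$, and \textbf Q1 and \textbf Q2 hold. The window is the convolution of the Fej\'er kernels of orders $n$ and $b$. It is $O(1/b)$ away from zero, which gives \textbf Q3. By \eqref{fejer}, $\tau_n$ differs by $O(\log^2m)$ from
\[
2\int_0^m\frac{\sin^2(\pi y/L)}{nb\sin^2(\pi y/n)}\,y\log\frac my\,dy
\sim\frac{2L}{\pi^2}\int_0^{m/L}\frac{\sin^2\pi u}u\log\frac m{Lu}\,du
\sim\frac L{2\pi^2}\log^2\frac mL .
\]
Thus \textbf Q4 holds. The last expression is $o(\sqrt m)$ exactly when $L\log^2m$ is. Apply Theorems \ref{cons} and \ref{main}.\fim

\subsubsection*{Proof of Corollary \ref{taper}:}
The taper is bounded and Riemann integrable, so \textbf Q1 holds and $\Phi_n\to\Phi$. Let $h_t=h(t/n)$ for $1\le t\le n$, and $h_t=0$ otherwise. For $k\ge1$, bounded variation gives
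\[
2\big(1-w(k)\big)=\frac{\sum_t(h_{t+k}-h_t)^2}{\sum_th_t^2}\le\frac Cn\sum_t|h_{t+k}-h_t|\le\frac{Ck}n .
\]
Hence $\ell=O(1)$, so \textbf Q2 and \textbf Q4 hold and $\tau_n=O(\log^2m)$. Summation by parts gives $K(x)\le C/(nx^2)$, which implies \textbf Q3. Apply Theorems \ref{cons} and \ref{main}(a).\fim

\end{document}
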